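# Markov Bases of Bounded Degree for Hierarchical Models of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Swaps of two individuals link all the tables that share the marginals of a decomposable model. We ask when swaps of a bounded number of individuals suffice, with no upper bound on the number of variables, the number of categories, or the dimension of the fixed marginals. We attach a combinatorial width to every hierarchical model and show that the Markov degree is always bounded by a function of the width. Conversely, the width is bounded by a function of the Markov degree, provided that every variable has at least $d_0$ categories. Here $d_0$ is an absolute constant for graphical models, and in general depends only on the size of the largest minimal non-face. It follows that an arbitrary family of hierarchical models has bounded Markov degree under each fixed refinement of its categories if and only if it has bounded width.

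**Keywords:** Contingency tables; Data swapping; Graphical models; Hierarchical log-linear models; Markov bases; Prime components.

## 1 Introduction

An agency that has released some marginals of a table of counts may want to replace the table by another one with the same marginals. A statistician who performs an exact conditional test has to explore the same set of tables. Diaconis and Sturmfels (1998) showed that both tasks can be carried out with a *Markov basis*, a collection of data swaps that links any two tables with the same marginals. The simplest measure of how complicated these swaps must be is the *Markov degree*, the number of individuals that may have to be moved at once.

Dobra (2003) and Takken (1999) proved that two individuals are enough for a decomposable model, however many variables, categories and marginals it has. Geiger et al. (2006) showed that no other graphical model has this property. Gluing two models along a fixed marginal does not raise the degree (Hoşten and Sullivant, 2002; Dobra and Sullivant, 2004). It is natural to ask how far this uniform simplicity extends.

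Two kinds of positive answer are known. In the first, the list of marginals is fixed and some numbers of categories grow. The degree stays bounded if one variable grows (Santos and Sturmfels, 2003; Hoşten and Sullivant, 2007), or if no two growing variables lie in a common marginal (Hillar and Sullivant, 2012). In the second, the categories are fixed and the number of variables grows. Draisma and Oosterhof (2018), proving a conjecture of Rauh and Sullivant (2016), showed that the degree stays bounded when copies of finitely many graphs are glued along a common subgraph. On the negative side, the moves for three-way tables can be arbitrarily complicated (De Loera and Onn, 2006), and the degree is unbounded for binary tables with all two-way marginals fixed (Develin and Sullivant, 2003; Král' et al., 2010).

Our aim is a criterion that applies to all hierarchical models, including graphical models with arbitrarily large cliques. We split a model into prime components and merge the variables that occur in exactly the same marginals. The *width* records how long the paths in the resulting graphs are, and how many categories can occur on both sides of an overlap between marginals. Theorem 1 says that bounded width always implies bounded Markov degree. It also gives the converse when every variable has enough categories, a fixed number being enough for all graphical models. Some proviso is needed, because binary cycles have Markov degree four (Develin and Sullivant, 2003) and unbounded width.

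The main tool is Proposition 2. It shows that a prime model with more than one marginal and enough categories can carry hidden variables, and that we may decide separately for each marginal when they are revealed. The cost in categories does not depend on the dimension of the marginals.

Section 2 gives notation, and Section 3 defines the width. In Section 4 we bound the degree for models of bounded width. In Section 5 we construct the hidden variables and prove the main theorem. Section 6 contains examples, and Section 7 concluding remarks.

## 2 Data Swapping and the Markov Degree

Let $K$ be a finite set of variables, where $v\in K$ has $I_v\ge 2$ categories. A *table* $\mathbf{x}$ assigns a nonnegative integer to each combination of categories, or *cell*. We write $\mathbf{x}_D$ for its marginal on $D\subset K$.

A *hierarchical model* $\mathcal{M}$ consists of these variables and a list of *generators*: subsets that cover $K$, none containing another. A *face* is any subset of a generator, including the empty set. The graph $\mathcal{G}$ of $\mathcal{M}$ joins two variables when they lie in a common generator.

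Let $s(\mathcal{M})$ be the least integer $s\ge2$ such that every minimal non-face has at most $s$ elements. The model is *graphical* exactly when $s(\mathcal{M})=2$. It is *decomposable* if, in addition, $\mathcal{G}$ is chordal.

**Definition 1.** *A* fiber *is the set of all tables with given marginals on the generators. A* move *is an integer array whose marginals on the generators vanish. Its* degree *is the sum of its positive entries. The* Markov degree *$\mu(\mathcal{M})$ is the least integer $\mu\ge2$ such that any two tables in a fiber are linked, within the fiber, by moves of degree at most $\mu$.*

A *rule* forbids some of the marginal cells of one face. A set of cells is *local* if it consists of all the cells that obey some collection of rules.

**Lemma 1.** *Let $S$ be a local set and $\psi$ a linear functional on arrays supported by $S$. Suppose that some move supported by $S$ has $\psi\neq0$, and that every such move has degree at least $n$. Then $\mu(\mathcal{M})\ge n$.*

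*Proof.* The positive and negative parts of such a move lie in one fiber. The forbidden marginal cells are empty in this fiber, so all its tables are supported by $S$. Any sequence of moves linking the two parts must contain one that changes $\psi$. ■

For $U\subset K$, the *induced model* $\mathcal{M}[U]$ has the variables in $U$ and the faces contained in $U$. The next lemma is known (Hoşten and Sullivant, 2002; Dobra and Sullivant, 2004).

**Lemma 2.**

*(a) Passing to an induced model, or deleting categories, does not increase $\mu$.*

*(b) Let $K$ be the disjoint union of $A$, $S$ and $B$, where $S$ is a face and no edge joins $A$ to $B$. Then*
$$\mu(\mathcal{M})\le\max\{\mu(\mathcal{M}[A\cup S]),\ \mu(\mathcal{M}[B\cup S])\}.$$

*Proof.* (a) Consider the tables that avoid the deleted categories and give each deleted variable its first category. They form a union of fibers, and these are the fibers of the smaller model.

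(b) A move of $\mathcal{M}[A\cup S]$ preserves the $S$-marginal. It can therefore be carried out on the full table by changing only the $A$-coordinates of the individuals concerned. The same holds for $B$. In this way we make two tables of a fiber agree on $A\cup S$ and on $B\cup S$. Dobra's theorem then links them by moves of degree two. ■

## 3 Prime Models and Their Width

A model is *prime* if $\mathcal{G}-S$ is connected or empty for every face $S$. For graphs this is the notion studied by Leimer (1993). Two variables are *twins* if they lie in the same generators. A class of twins can be merged into one compound variable, whose number of categories is the product of theirs. This changes neither the tables nor the moves, and it preserves primality.

A *core* of $\mathcal{M}$ is obtained by taking a maximal set $U$ for which $\mathcal{M}[U]$ is prime, and merging each class of twins of $\mathcal{M}[U]$. Neither operation increases $s(\mathcal{M})$. Repeated use of Lemma 2 gives
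$$\mu(\mathcal{M})=\max\{\mu(\mathcal{N}):\mathcal{N}\text{ is a core of }\mathcal{M}\}.\tag{1}$$

Within a core, write $u\preceq w$ if every generator containing $u$ contains $w$. This is a partial order. Two variables *cross* if they are adjacent and incomparable. This means that some generator contains both, and each lies in a generator that omits the other.

**Definition 2.** *For a core $\mathcal{N}$, let $\ell(\mathcal{N})$ be the largest number of vertices on a path in its graph. The path need not be induced. Put*
$$\kappa(\mathcal{N}):=\max_{w}\ \min\Big\{I_w,\ \prod_{u\text{ crosses }w}I_u\Big\}.$$
*The* width *$\omega(\mathcal{M})$ is the maximum of $\ell(\mathcal{N})$ and $\kappa(\mathcal{N})$ over all cores $\mathcal{N}$ of $\mathcal{M}$.*

Every core of a decomposable model is a single compound variable, so decomposable models have width one.

## 4 Markov Bases for Models of Bounded Width

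In this section we fix a core with $\ell\le\omega$ and $\kappa\le\omega$. Call a variable *small* if it has at most $\omega$ categories, and *large* otherwise. A large variable is crossed by at most $\omega$ variables, all of them small. For any $x$, the variables $w\succeq x$ form a clique, so there are at most $\omega$ of them.

**Lemma 3.** *There is a rooted tree on the variables such that:*

*(a) every face lies on a path starting at the root;*

*(b) every such path has at most $H:=\omega^2(2\omega+1)$ vertices;*

*(c) if $w$ is large and $u$ is a descendant of $w$, then $u\preceq w$.*

*Proof.* We build the tree by choosing a root in a connected set $X$, deleting it, and treating each remaining component in the same way. We start with $X=K$. Any such procedure gives (a). It gives (c) if each chosen root is small or is $\succeq$ every vertex of its current set.

Fix an auxiliary depth-first search tree of $\mathcal{G}$. Its root paths have at most $\omega$ vertices. Each connected set $X$ has a *top* $x\in X$ that is an ancestor, in this auxiliary tree, of all its other vertices.

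We choose roots in rounds. If the top $x$ is small, the round consists of choosing $x$. Otherwise, let $w$ be maximal among the large vertices of $X$ with $w\succeq x$. A neighbor of $w$ in $X$ that is not $\preceq w$ either crosses $w$ or lies strictly above it. There are at most $2\omega$ such neighbors, and all are small. Choose them one after another; each stays in the component of $w$ until it is chosen.

Now every vertex in the component of $w$ is $\preceq w$. Indeed, a neighbor of a vertex $u\preceq w$ is equal or adjacent to $w$, and all the remaining neighbors of $w$ are $\preceq w$. We end the round by choosing $w$.

A round uses at most $2\omega+1$ levels of the tree. Each component it leaves either omits $x$, and so has a deeper top, or contains $x$ and has fewer vertices $\succeq x$. Hence a root path passes through at most $\omega^2$ rounds. ■

The marginals along this tree satisfy a system of the kind met in multistage stochastic integer programming (Aschenbrenner and Hemmecke, 2007). We follow the inductive method that Klein (2022) uses for such systems, and quote his key lemma.

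**Lemma 4** (Klein, 2022; Lemma 2 of the arXiv version). *For all $n$ and $B$ there is a number $C(n,B)$ with the following property. Suppose that any finite number of nonempty multisets of vectors in $\{0,\ldots,B\}^n$ have the same sum. Then they have nonempty submultisets, each with at most $C(n,B)$ elements, whose sums are all equal.*

**Proposition 1.** *There is a function $F$ such that every core with $\ell\le\omega$ and $\kappa\le\omega$ has Markov degree at most $F(\omega)$.*

*Proof.* Take the tree of Lemma 3, and let $C_v$ consist of $v$ and its ancestors. A *system at $v$* assigns a pair $(\mathbf{y}^u,\mathbf{z}^u)$ of tables on $C_u$ to each $u$ in the subtree rooted at $v$, subject to two conditions:

1. If $u$ is a child of $p$ in this subtree, the $C_p$-marginals of $\mathbf{y}^u$ and $\mathbf{z}^u$ are $\mathbf{y}^p$ and $\mathbf{z}^p$.
2. If $u$ is the lowest vertex of a generator $D$, then $\mathbf{y}^u_D=\mathbf{z}^u_D$.

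The *size* of the system is the sum of all entries of $\mathbf{y}^v$ and $\mathbf{z}^v$. We claim that every system at $v$ is a sum of systems whose sizes are bounded in terms of $\omega$ and the height of the subtree. We use induction on this height.

By Lemma 3(c), each generator in condition 2 contains all the large variables of $C_v$. Fixing the categories of these variables therefore splits a system into slices that are themselves systems. It is enough to treat one slice. In a slice, $(\mathbf{y}^v,\mathbf{z}^v)$ is a vector $\mathbf{a}$ with $n\le2\omega^H$ coordinates, and we may assume $\mathbf{a}\ne\mathbf{0}$.

For each child $u$ of $v$, the induction hypothesis splits the system at $u$ into nonzero systems of bounded size. Their $C_v$-marginals express $\mathbf{a}$ as a sum of nonzero bounded vectors.

The vector $\mathbf{a}$ also satisfies condition 2 at $v$. This is a set of homogeneous equations in $n$ unknowns with coefficients $0,\pm1$, and there are only finitely many such sets. By Gordan's lemma, $\mathbf{a}$ is a sum of nonzero nonnegative integer solutions that are bounded in terms of $n$.

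Apply Lemma 4 to all these expressions for $\mathbf{a}$. The selected summands have a common sum, so they fit together into a nonzero system at $v$ of bounded size. The remaining summands also form a system. Repeating this step proves the claim.

Now let $\mathbf{y}$ and $\mathbf{z}$ lie in one fiber. Their marginals form a system at the root, which we split into systems of bounded size. The $j$th summand is the system of marginals of a pair of tables $(\mathbf{y}_j,\mathbf{z}_j)$. To obtain these tables, assign categories to the individuals one variable at a time, going down the tree. By condition 2, $\mathbf{z}_j-\mathbf{y}_j$ is a move, and its degree is bounded.

The maximal sets $C_v$ generate a decomposable model whose faces include all of ours. By Dobra's theorem, moves of degree two link $\mathbf{y}$ to $\sum_j\mathbf{y}_j$, and $\sum_j\mathbf{z}_j$ to $\mathbf{z}$. Between these two sums we replace the $\mathbf{y}_j$ by the $\mathbf{z}_j$ one at a time. ■

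## 5 Hidden Variables in Prime Models

Until Theorem 1, the model is prime and has at least two generators. We write $s=s(\mathcal{M})$.

We would like each variable either to display a bit or to be blank. Rules should force all the displayed bits to agree, while allowing any one generator to be entirely blank. The goal resembles that of secure message transmission (Dolev et al., 1993), and our means of enforcing it resemble proof labeling schemes (Korman et al., 2010).

Give each vertex a finite set of *labels*. A *marking* chooses a subset of the labels at each vertex, and a vertex is *lit* if its subset is nonempty. We use rules of one form only: if a vertex carries a specified label, then a specified equal or adjacent vertex carries a label from a specified set. Markings that obey the rules are *valid*. The empty marking is valid, and so is the union of two valid markings.

Put $L(2):=3$, and $L(s):=s\,2^{25s^2}$ for $s\ge3$.

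**Lemma 5.** *One can choose at most $L(s)$ labels per vertex, and rules of this form, so that:*

*(a) the lit vertices of a nonempty valid marking induce a connected subgraph;*

*(b) for each generator $E$, some valid marking $P_E$ lights exactly $K\setminus E$.*

*Proof.* We obtain (a) and (b) on a growing non-face $U$, with $U\setminus E$ in place of $K\setminus E$.

*The initial set.* If there is a minimal non-face with at least three elements, take it as $U$. It is a clique of $\mathcal{G}$, so one label per vertex and no rules suffice.

Otherwise the model is graphical, and $\mathcal{G}$ is not complete and has no clique separator. By the theorem of Dirac (1961), it has a chordless cycle of length at least four. Let $U$ be this cycle, let $a_1,a_2,a_3$ be consecutive on it, and let $W$ be the remaining path. We use the following labels.

- Each of $a_2$ and $a_3$ has one label, which imposes no requirement.
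- Each vertex of $W$ has two *direction labels*, one toward $a_1$ and one toward $a_3$. A direction label requires the same label at the next vertex of $W$ in that direction. At the end of $W$ it requires its target to be lit.
- Each vertex of $W$ also has a *flag*. This requires a direction label at the same vertex, and flags at its neighbors in $W$.
- The vertex $a_1$ has two labels. The first requires $a_2$ to be lit. The second requires a flag at the neighbor of $a_1$ in $W$.

Every lit vertex of $W$ is joined through lit vertices to a lit $a_1$ or $a_3$. If both of these are lit, they are joined through $a_2$ or through the whole of $W$. Since $a_2$ is adjacent to both, (a) holds.

For (b), give each vertex of $W$ the direction labels whose paths, including both ends, avoid $E$. The path from $a_1$ through $W$ to $a_3$ is induced and $E$ is a clique, so each vertex of $W\setminus E$ receives a label. Add the flags if $W\cap E=\emptyset$. Light $a_2$ and $a_3$ when they are outside $E$. If $a_1\notin E$, one of its labels is available, because $E$ cannot both contain $a_2$ and meet $W$.

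*Enlarging $U$.* Suppose $U\ne K$, and let $C$ be a component of $\mathcal{G}-U$. The set of neighbors of $C$ in $U$ is not a face. If it were, primality would force it to equal $U$, which is not a face.

Choose a minimal non-face $T$ among these neighbors, so that $|T|\le s$. Let $W\subset C$ be a minimal connected set in which every $t\in T$ has a neighbor, and fix such a neighbor $w_t$ for each $t$.

The labels of $v\in W$ are the paths that run inside $W$ from $v$ to some $w_t$ and then step to $t$. A label requires the next vertex to carry the rest of the path or, if the next vertex is $t$, requires $t$ to be lit. Every lit vertex of $W$ is then joined to a lit vertex of $U$, so (a) persists.

Extend $P_E$ by all the labels whose paths avoid $E$. This marking is valid. We must show that each $v\in W\setminus E$ has such a path. If $W\cap E=\empt␣$, use any $t\in T\setminus E$.

Otherwise, let $Q$ be the component of $W\setminus E$ containing $v$. The set $W\setminus Q$ is connected, since it consists of the clique $W\cap E$ and of components attached to that clique. By minimality, some $t\in T$ has no neighbor in $W\setminus Q$. Hence $w_t\in Q$. Also $t\notin E$, since otherwise $t$ would be adjacent to $W\cap E$. This gives the required path.

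*Counting labels.* If $s=2$, then $W$ is an induced path and each vertex has two labels. In general, minimality shows that every vertex of $W$ other than the $w_t$ is a cut vertex of the graph induced on $W$. A spanning tree of this graph therefore has at most $s$ leaves.

Call a vertex *special* if it is some $w_t$ or has tree degree at least three. The tree degrees of the special vertices sum to at most $5s$. Consider a non-tree edge. Every interior vertex of the tree path between its ends is special, because one of tree degree two would not be a cut vertex. Both ends are thus tree neighbors of special vertices, and there are at most $25s^2$ non-tree edges.

A path with given ends is determined by its non-tree edges. Hence each vertex has at most $s\,2^{25s^2}$ labels. We replace $U$ by $U\cup W$ and continue. ■

Put
$$b:=2^{L(s)+1}-1,\qquad d_0(s):=3b^3.\tag{2}$$
Thus $b$ counts the states of a vertex that is either unlit, or lit and displaying a bit. For graphical models, $b=15$ and $d_0=10125$.

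**Definition 3.** *A* scheme *consists of the following data.*

1. *Finite nonempty sets $\Sigma_v$, and a set $\Xi\subset\prod_v\Sigma_v$ of* visible configurations *defined by rules on faces. Each generator $D$ partitions $\Xi$ into* classes *according to the restriction $\xi_D$. Classes of different generators are regarded as distinct.*
2. *A set $\Gamma\subset\{0,1\}^h$ of* hidden values*.*
3. *For each class, a subset of the $h$ bits, which the class is said to* read*.*

*If $\Gamma\neq\{0,1\}^h$, we require a generator $B$ all of whose classes read all the bits.*

*An integer array $\mathbf{g}$ on $\Xi\times\Gamma$ is* balanced *if, for each class, summing $\mathbf{g}$ over the class and over the bits that it does not read gives the zero array.*

The degree of a balanced array is again the sum of its positive entries.

**Proposition 2.** *Suppose that $I_v\ge|\Sigma_v|\,b^h$ for all $v$. Then there are a local set $S$ and a map $S\to\Xi\times\Gamma$ such that the images of the moves supported by $S$ are exactly the balanced arrays.*

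*Consequently, if $\psi$ is linear, some balanced array has $\psi\neq0$, and every such array has degree at least $n$, then $\mu(\mathcal{M})\ge n$.*

*Proof.* Let the category of $v$ record an element of $\Sigma_v$ and one of the $b$ states in each of $h$ layers. Forbid any surplus categories. Define $S$ by these rules:

- the visible configuration lies in $\Xi$;
- each layer has a valid marking, in which adjacent lit vertices display the same bit;
- if the $D$-class of the visible configuration reads bit $k$, then $D$ has a lit vertex in layer $k$;
- if $\Gamma\ne\{0,1\}^h$, the bits displayed on $B$ form an element of $\Gamma$.

By Lemma 5(a), all the lit vertices of a layer display the same bit. Assign the bit $0$ to an entirely unlit layer. This defines the map $S\to\Xi\times\Gamma$. The image of an array is obtained by summing over preimages.

The restriction of a cell to $D$ determines its $D$-class and the bits which that class reads. Hence the image of a move is balanced, and its degree is no larger.

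To lift a balanced array, we use signed combinations of markings. Work in the ring of formal integer combinations of valid markings, with union as the product and the empty marking as $1$. Put
$$Z:=\prod_{\{E,E'\}}(1-P_EP_{E'}),$$
where the product is over pairs of distinct generators. For $\xi\in\Xi$, let $\mathcal{B}(\xi,k)$ be the set of generators for which the class of $\xi$ does not read bit $k$. Define
$$\sigma_{\xi,k}:=1-Z\prod_{E\in\mathcal{B}(\xi,k)}(1-P_E).\tag{3}$$

The coefficients of $\sigma_{\xi,k}$ sum to one. When Eq. 3 is expanded, the two terms $1$ cancel. Every other term contains some $P_EP_{E'}$, or some $P_E$ with $E\in\mathcal{B}(\xi,k)$. Now $P_E$ lights a vertex in every generator other than $E$. So every marking occurring in $\sigma_{\xi,k}$ is nonempty and obeys the reading rules for $\xi$ in layer $k$.

Restricting markings to a generator $D$ is a ring homomorphism that sends $P_D$ to $1$. There are two cases.

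(i) If $D\in\mathcal{B}(\xi,k)$, the product in Eq. 3 restricts to zero. Thus $\sigma_{\xi,k}|_D=1$, the unlit marking.

(ii) Suppose $D\notin\mathcal{B}(\xi,k)$. For every $E\ne D$, the pair $\{E,D\}$ contributes the factor $1-P_E|_D$ to $Z|_D$. These factors are idempotent, so they absorb the other factors in Eq. 3. Thus $\sigma_{\xi,k}|_D=1-Z|_D$, which does not depend on $\xi$.

For $(\xi,\gamma)\in\Xi\times\Gamma$, let $\mathbf{f}^{\xi,\gamma}$ be the array with visible configuration $\xi$ and signed weights $\sigma_{\xi,1}\otimes\cdots\otimes\sigma_{\xi,h}$ on the markings, the lit vertices of layer $k$ displaying $\gamma_k$. It is supported by $S$, and its image is the unit mass at $(\xi,\gamma)$.

By (i) and (ii), its $D$-marginal depends only on the $D$-class of $\xi$ and on the bits of $\gamma$ which that class reads. Therefore, if $\mathbf{g}$ is balanced, then $\sum g(\xi,\gamma)\,\mathbf{f}^{\xi,\gamma}$ is a move with image $\mathbf{g}$. The last assertion follows from Lemma 1. ■

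### 5.1 Lower Bounds for the Markov Degree

We need two schemes. Call a visible configuration *identified* if it forms a class by itself for some generator. The first scheme imitates the long alternating moves for three-way tables given by Diaconis and Sturmfels (1998).

**Lemma 6.** *Let $\Xi=\{\xi^1,\ldots,\xi^n\}$. Suppose that each $\xi^j$ is identified and each pair $\{\xi^j,\xi^{j+1}\}$ is a class. If $I_v\ge|\Sigma_v|\,b$ for all $v$, then $\mu(\mathcal{M})\ge n$.*

*Proof.* Take $\Gamma=\{0,1\}$, and let only the given two-element classes read the bit. An array is balanced exactly when
$$g(\xi^j,1)=-g(\xi^j,0)=a_j\quad\text{and}\quad a_{j+1}=-a_j$$
for some integers $a_j$. Its degree is $n|a_1|$. Apply Proposition 2 with $\psi=a_1$. ■

The second scheme also works when the classes are nested, which is the situation that arises inside a large generator.

**Lemma 7.** *Let $\xi^0,\ldots,\xi^n$ be distinct identified elements of $\Xi$. Suppose there are generators $E_1,\ldots,E_n,B$ such that:*

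*(a) the $E_j$-class of $\xi^0$ contains $\xi^j$ and is contained in $\{\xi^0,\ldots,\xi^j\}$;*

*(b) for $0\le j\le n$, the $B$-class of $\xi^j$ contains an element $\eta^j\notin\{\xi^0,\ldots,\xi^n\}$.*

*If $I_v\ge|\Sigma_v|\,b^3$ for all $v$, then $\mu(\mathcal{M})\ge n+1$.*

*Proof.* Let $\Gamma$ consist of the three unit vectors in $\{0,1\}^3$. An array on $\Xi\times\Gamma$ then assigns a vector $\mathbf{g}(\xi)\in\mathbb{Z}^3$ to each $\xi$.

Let all the classes of $B$ read all the bits. Let a singleton class of $\xi^0$ read bit 2. For each $j\ge1$, let a singleton class of $\xi^j$ read bit 3. A balanced array must then have
$$\mathbf{g}(\xi^0)=(c,0,-c),\qquad \mathbf{g}(\xi^j)=(a_j,-a_j,0)\quad(j\ge1).$$

Let $J_j$ be the set of indices $i\ge1$ for which $\xi^i$ lies in the $E_j$-class of $\xi^0$. This class will read either bit 1 or bit 2, and so will impose
$$\sum_{i\in J_j}a_i=-c\qquad\text{or}\qquad\sum_{i\in J_j}a_i=0,\tag{4}$$
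respectively. By (a) and (b), all the classes mentioned so far are distinct. No other class reads anything.

Since $\max J_j=j$, either equation determines $a_j$ from $c,a_1,\ldots,a_{j-1}$. When $c=1$, the two choices give different integers. We choose the bits successively so that $a_j\ne0$ for all $j$ when $c=1$.

Assign these vectors to the $\xi^j$. For each $j\ge0$, add $-\mathbf{g}(\xi^j)$ at $\eta^j$. The result is balanced: every vector has coordinate sum zero, the $B$-classes cancel, and the $\eta^j$ lie in no other class that reads a bit.

By linearity of Eq. 4, every balanced array with $c\ne0$ has all $a_j\neq0$. Its degree is therefore at least $n+1$. Apply Proposition 2 with $\psi=c$. ■

Call a vertex of a path *fresh* if it lies in a generator that contains no earlier vertex of the path.

**Proposition 3.** *Let $\mathcal{M}$ be prime, with at least two generators and with $I_v\ge d_0(s)$ for all $v$. Put $\mu=\mu(\mathcal{M})$, and let $r$ be the largest size of a generator. Then:*

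*(a) each generator meets the other generators in at most $\mu$ distinct sets;*

*(b) each path has at most $\mu+1$ fresh vertices;*

*(c) if $I_w\ge(\mu+1)b$, then $w$ is crossed by fewer than $2r\mu$ variables, and each of them has fewer than $(\mu+1)b$ categories.*

*Proof.* In each construction, the variables that are not mentioned have a single visible state.

(a) Let $\tau_0,\ldots,\tau_n$ be the distinct intersections of a generator $D$ with the other generators. Choose $\tau_0$ of least size, and order the rest by nonincreasing size. Write $\tau_0=D\cap B$ and $\tau_j=D\cap E_j$.

On $D$, let $\xi^0$ be identically zero, and let $\xi^j$ be the indicator of $D\setminus\tau_j$ for $j\ge1$. For $j\ge0$, let $\eta^j$ agree with $\xi^j$ on $\tau_0$ and equal $2$ on the nonempty set $D\setminus\tau_0$. One rule on $D$ restricts $\Xi$ to these configurations, and $D$ identifies each of them.

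For $i,j\ge1$, the configuration $\xi^i$ vanishes on $\tau_j$ exactly when $\tau_j\subset\tau_i$. This holds for $i=j$ and fails for $i>j$. No $\eta^i$ vanishes on $\tau_j$, because $\tau_j\not\subset\tau_0$. Lemma 7 gives $n+1\le\mu$.

(b) Let $z_1,\ldots,z_m$ be a path whose fresh vertices have indices $1=t_0<t_1<\cdots<t_{n+1}$. We may assume $n\ge1$. Give the path binary visible states and require $z_m=0$. On the edge $z_tz_{t+1}$ allow $(0,0)$ and $(1,1)$, and also $(1,0)$ if $z_{t+1}$ is fresh. Then $\Xi=\{\xi^0,\ldots,\xi^{n+1}\}$, where $\xi^i$ is the indicator of $\{z_t:t<t_i\}$.

A generator containing $z_1$ identifies $\xi^0$. For $i\ge1$, a generator containing the edge $z_{t_i-1}z_{t_i}$ identifies $\xi^i$.

Let $E_j$ be a generator whose first vertex on the path is $z_{t_j}$. The $E_j$-class of $\xi^0$ is $\{\xi^0,\ldots,\xi^j\}$. Lemma 7 applies with $B=E_{n+1}$ and with every $\eta^j$ equal to $\xi^{n+1}$. It gives $n+2\le\mu+1$.

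(c) Put $n=\mu+1$. Suppose that $u$ crosses $w$ and $I_u\ge nb$. For $1\le j\le n$, let $\xi^j$ give $w$ the state $\lfloor j/2\rfloor$ and $u$ the state $\lceil j/2\rceil$. A generator containing both variables defines and identifies these configurations. Each consecutive pair is a class of a generator containing only one of the two variables. Lemma 6 gives $\mu\ge\mu+1$, a contradiction.

Now suppose that at least $2r\mu$ variables cross $w$. For each such $u$, choose a generator $E_u$ that contains $u$ but not $w$. Join distinct $u,u'$ in an auxiliary graph if $u'\in E_u$ or $u\in E_{u'}$. This graph has average degree at most $2(r-1)$, so it has an independent set $u_1,\ldots,u_{n-1}$.

Let $\xi^j$ give $w$ the state $j$. Let it give $u_i$ the state $1$ if $j\in\{i,i+1\}$, and $0$ otherwise. Rules on the edges $wu_i$ define these configurations, and any generator containing $w$ identifies them. The pair $\{\xi^i,\xi^{i+1}\}$ is a class of $E_{u_i}$. Lemma 6 gives the same contradiction. ■

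These results combine into the main theorem.

**Theorem 1.** *There are nondecreasing functions $F$ and $G$ such that the following hold for every hierarchical model $\mathcal{M}$.*

*(a) $\mu(\mathcal{M})\le F(\omega(\mathcal{M}))$.*

*(b) If every variable has at least $d_0(s(\mathcal{M}))$ categories, with $d_0$ as in Eq. 2, then $\omega(\mathcal{M})\le G(\mu(\mathcal{M}))$.*

*In particular, a family of graphical models with at least $10125$ categories per variable has bounded Markov degree if and only if it has bounded width.*

*Proof.* Part (a) follows from Eq. 1 and Proposition 1.

For (b), let $\mathcal{N}$ be a core. If it has one generator, then $\ell=\kappa=1$. Otherwise Proposition 3 applies to it, because $d_0$ is nondecreasing. Put $\mu=\mu(\mathcal{N})\le\mu(\mathcal{M})$.

A core has no twins, so the vertices of a generator are distinguished by the intersections that contain them. Proposition 3(a) therefore gives $r\le2^\mu$.

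Let $m_\rho$ be the largest number of vertices on a path that meets every generator in at most $\rho$ vertices, with $m_0=0$. Deleting the fresh vertices of such a path leaves at most $\mu+1$ subpaths, since the first vertex is fresh. Every generator that meets the path contains a fresh vertex, so it meets each subpath in at most $\rho-1$ vertices. Hence $m_\rho\le(\mu+1)(m_{\rho-1}+1)$, and
$$\ell(\mathcal{N})\le(\mu+2)^r.$$

Proposition 3(c) gives
$$\kappa(\mathcal{N})\le\big((\mu+1)b\big)^{2r\mu},$$
where $b$ is computed from $s(\mathcal{N})$. Since $s(\mathcal{N})\le r+1\le2^\mu+1$, both bounds depend only on $\mu$. ■

Let $\mathcal{M}^{(d)}$ be the *refinement* of $\mathcal{M}$ in which each category is split into $d$ categories, so that $I_v$ becomes $dI_v$.

**Corollary 1.** *For an arbitrary family $\mathfrak{F}$ of hierarchical models, the following are equivalent:*

*(a) for every $d\ge1$, the Markov degrees of the models $\mathcal{M}^{(d)}$, $\mathcal{M}\in\mathfrak{F}$, are bounded;*

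*(b) the widths of the models in $\mathfrak{F}$ are bounded.*

*Proof.* Since $I_v\le dI_v\le I_v^{1+\log_2d}$, we have
$$\omega(\mathcal{M})\le\omega(\mathcal{M}^{(d)})\le\omega(\mathcal{M})^{1+\log_2d}.$$
Thus (b) implies (a), by Theorem 1(a).

Conversely, assume (a). Restrict a model in $\mathfrak{F}$ to a minimal non-face $T$ and to two categories per variable. The moves are then the multiples of the array of alternating signs, which has degree $2^{|T|-1}$ (see Kahle, 2010). Lemma 2(a) and the case $d=1$ show that $s(\mathcal{M})$ is bounded on $\mathfrak{F}$, say by $s$. Now apply Theorem 1(b) to the refinements with $d=d_0(s)$. ■

## 6 Examples

**Example 1.** In the setting of Hillar and Sullivant (2012), the number of variables is fixed and no two growing variables are adjacent. In the setting of Draisma and Oosterhof (2018), the paths have bounded length and the compound variables have boundedly many categories. The width is bounded in both cases, so Theorem 1(a) contains both bounds on the Markov degree. ■

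**Example 2.** Let $V_0,\ldots,V_n$ be disjoint nonempty sets of variables, with $n\ge2$. Let $u$ and $u'$ be two further variables with at most $d$ categories each. Fix the marginals
$$V_0\cup V_j\cup\{u\}\quad\text{and}\quad V_0\cup V_j\cup\{u'\},\qquad j=1,\ldots,n.$$
This graphical model is prime, and each $V_j$ becomes one variable of its core. Paths in the core have at most seven vertices. The variable $V_0$ crosses nothing, and each other $V_j$ crosses only $u$ and $u'$.

Hence $\omega\le\max\{7,d^2\}$. The Markov degree is bounded in terms of $d$ alone, whatever the value of $n$, the sizes of the sets $V_j$, and the numbers of categories of their variables. ■

**Example 3.** Now use nested sets in place of disjoint ones. For $n\ge2$, fix the marginals
$$\{v_1,\ldots,v_j,x_j,u\}\quad\text{and}\quad\{v_1,\ldots,v_j,x_j,u'\},\qquad j=1,\ldots,n.$$
This model is also graphical and prime. As in Example 2, adding the single edge $uu'$ to its graph would make it decomposable.

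However, the generator $\{v_1,\ldots,v_n,x_n,u\}$ meets the others in $2n-1$ distinct sets. With $10125$ categories per variable, Proposition 3(a) gives $\mu\ge2n-1$. ■

## 7 Conclusions

Decomposable models have width one, and a uniform bound on the size of data swaps persists for every fixed width. When the variables have enough categories, bounded width is the only way to obtain such a bound. Marginals of high dimension are then compatible with bounded degree only if, inside each prime component, their variables fall into boundedly many classes of twins.

The functions $F$ and $G$ grow very quickly, and we have not tried to optimize $d_0$. Theorem 1(b) says nothing about models below this threshold, and binary cycles show that the threshold cannot be removed. We leave open the classification for binary variables, and the question of whether $d_0$ must depend on $s(\mathcal{M})$.

## References

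Aschenbrenner, M. and Hemmecke, R. (2007). "Finiteness Theorems in Stochastic Integer Programming." *Foundations of Computational Mathematics*, 7, 183–227.

De Loera, J. A. and Onn, S. (2006). "Markov Bases of Three-way Tables Are Arbitrarily Complicated." *Journal of Symbolic Computation*, 41, 173–181.

Develin, M. and Sullivant, S. (2003). "Markov Bases of Binary Graph Models." *Annals of Combinatorics*, 7, 441–466.

Diaconis, P. and Sturmfels, B. (1998). "Algebraic Algorithms for Sampling from Conditional Distributions." *The Annals of Statistics*, 26, 363–397.

Dirac, G. A. (1961). "On Rigid Circuit Graphs." *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25, 71–76.

Dobra, A. (2003). "Markov Bases for Decomposable Graphical Models." *Bernoulli*, 9, 1093–1108.

Dobra, A. and Sullivant, S. (2004). "A Divide-and-Conquer Algorithm for Generating Markov Bases of Multi-way Tables." *Computational Statistics*, 19, 347–366.

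Dolev, D., Dwork, C., Waarts, O., and Yung, M. (1993). "Perfectly Secure Message Transmission." *Journal of the ACM*, 40, 17–47.

Draisma, J. and Oosterhof, F. M. (2018). "Markov Random Fields and Iterated Toric Fibre Products." *Advances in Applied Mathematics*, 97, 64–79.

Geiger, D., Meek, C., and Sturmfels, B. (2006). "On the Toric Algebra of Graphical Models." *The Annals of Statistics*, 34, 1463–1492.

Hillar, C. J. and Sullivant, S. (2012). "Finite Gröbner Bases in Infinite Dimensional Polynomial Rings and Applications." *Advances in Mathematics*, 229, 1–25.

Hoşten, S. and Sullivant, S. (2002). "Gröbner Bases and Polyhedral Geometry of Reducible and Cyclic Models." *Journal of Combinatorial Theory, Series A*, 100, 277–301.

Hoşten, S. and Sullivant, S. (2007). "A Finiteness Theorem for Markov Bases of Hierarchical Models." *Journal of Combinatorial Theory, Series A*, 114, 311–321.

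Kahle, T. (2010). "Neighborliness of Marginal Polytopes." *Beiträge zur Algebra und Geometrie*, 51, 45–56.

Klein, K.-M. (2022). "About the Complexity of Two-Stage Stochastic IPs." *Mathematical Programming*, 192, 319–337. arXiv:1901.01135.

Korman, A., Kutten, S., and Peleg, D. (2010). "Proof Labeling Schemes." *Distributed Computing*, 22, 215–233.

Král', D., Norine, S., and Pangrác, O. (2010). "Markov Bases of Binary Graph Models of $K_4$-minor Free Graphs." *Journal of Combinatorial Theory, Series A*, 117, 759–765.

Leimer, H. G. (1993). "Optimal Decomposition by Clique Separators." *Discrete Mathematics*, 113, 99–123.

Rauh, J. and Sullivant, S. (2016). "Lifting Markov Bases and Higher Codimension Toric Fiber Products." *Journal of Symbolic Computation*, 74, 276–307.

Santos, F. and Sturmfels, B. (2003). "Higher Lawrence Configurations." *Journal of Combinatorial Theory, Series A*, 103, 151–164.

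Takken, A. (1999). *Monte Carlo Goodness-of-Fit Tests for Discrete Data*. Ph.D. thesis, Stanford University.
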